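# Hypersphere Embedding without Normalization: The Limit Shape of Bias-Free Max-Margin Softmax with Many Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Features trained with the softmax loss are usually compared by cosine similarity, although ordinary training never asks them to lie on a sphere. We prove that the sphere appears by itself at the optimum. Our setting has free features, balanced classes, quadratic weight decay and no bias term. The dimension $d\ge2$ is fixed and the number of classes $n$ tends to infinity. In every maximum-margin solution, the weights become equal in norm, each feature aligns with its weight, and the directions become uniformly distributed. The same holds, for all but $o(n)$ classes, at global minimizers of the regularized softmax loss whenever the optimal value tends to zero. The mean squared norm needed for unit margin is $(c_d+o(1))n^{2/(d-1)}$. Imposing normalization asymptotically multiplies it by at most $\sqrt{(d+3)/(d-1)}$, and by exactly $1$ for $d=2,3$. The proof rearranges a solution by local affine maps and applies a sharp isoperimetric inequality. It needs no knowledge of optimal sphere packings in general dimension.

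## 1 Introduction

A face verification network is commonly trained as a classifier over many identities and then used through the angles between its features. In NormFace, Wang et al. [1] asked why discarding the norm works so well. In their two-dimensional experiments the classes spread out along rays, while a bias term sometimes placed whole classes near the origin. They proved that, without a bias, lengthening a correctly classified feature cannot increase its loss.

This explains the rays, but it does not say where the rays point or how long the weights are. The loss bound in [1] assumes that all norms are equal and that each feature equals its class weight. Its authors also note that the bound ignores the dimension and cannot be attained when $n>d+1$.

Later work on neural collapse justified these assumptions when the dimension is at least the number of classes. Face recognition is at the other extreme. For that case, Liu et al. [2] hypothesized that ordinary training still leads to equal norms, alignment and uniformity on a hypersphere. Jiang et al. [3] instead observed unequal lengths and non-uniform features under weight decay, and built their theory on an imposed spherical constraint.

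We study three questions:

1. Does the optimum of the unnormalized softmax loss lie on a hypersphere when the classes far outnumber the dimensions?
2. How large must the norms be to separate $n$ classes in dimension $d$?
3. How much margin is lost by imposing normalization?

We treat the features as free variables, assume balanced classes and no bias, and study global optima as $n\to\infty$ with $d\ge2$ fixed.

For the first question, Theorems 1 and 2 show that the weights and the feature directions converge together to the uniform distribution on a sphere. This holds for maximum margin and for every weight decay small enough that the optimal objective vanishes. Theorem 1 also answers the second question with the law $c_dn^{2/(d-1)}$. For the third, Theorem 3 bounds the asymptotic loss by a factor $1+O(1/d)$ and shows that there is none for $d=2,3$.

The margin constraints only force the weights into convex position, so any strictly convex surface is a candidate. Moreover, the best local pattern solves a packing problem with unequal radii, which we cannot determine in general. Section 3 separates the pattern from the surface. The pattern contributes one unknown constant, the surface contributes a curvature integral, and we maximize that integral exactly.

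## 2 Related Works

**Neural Collapse.** Papyan et al. [4] observed that class means and weights approach a common regular simplex as the training loss vanishes. In the free-feature model [5], this is proved for weight decay [6] and for maximum margin [7] when $d\ge n$.

**Many Classes on a Sphere.** With normalization imposed, Wang and Isola [8] and Lu and Steinerberger [9] proved uniformity in the many-point limit at a fixed scale. Jiang et al. [3] reduced the large-scale limit to a coding problem on the sphere, and Alcala et al. [10] characterized its solutions for $d+2\le n\le2d$. In these works the sphere is an assumption. Here it is the conclusion, which gives an asymptotic, bias-free form of the hypothesis in [2].

**Convex Geometry.** Curvature integrals govern the approximation of convex bodies by polytopes [11] and the limit shape of lattice polygons [12]. Our reduction is in that spirit. For smooth origin-symmetric bodies, Proposition 3 follows from the centro-affine isoperimetric inequality [13]. We need arbitrary convex sets in arbitrary position, and give a direct proof.

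**Borrowed Techniques.** We use Minty's device of adding a point to its dual vector [14], the blow-up method of Fonseca and Müller [15], and a Jacobian estimate of the kind used in Gromov's proof of the isoperimetric inequality. Proving equidistribution without knowing the optimal constant is familiar from energy minimization [16]. The cell-counting argument for $d=3$ is due to Fejes Tóth [17].

## 3 Reformulating the Margin Problem

### 3.1 Problem Definition

Class $i$ has a weight $W_i\in\mathbb R^d$ and a feature $f_i\in\mathbb R^d$. Writing $\operatorname{avg}$ for the average over classes, the objective is

$$J_\lambda=\operatorname{avg}_i\log\sum_{j=1}^n e^{f_i\cdot(W_j-W_i)}+\lambda S,\qquad S=\tfrac12\operatorname{avg}_i\big(\|f_i\|^2+\|W_i\|^2\big).\tag{1}$$

One feature per class loses no generality for balanced data. For fixed weights the objective is strictly convex in each sample's feature, so the samples of a class coincide at a minimizer. Unequal decay rates for features and weights reduce to (1) through $(f,W)\mapsto(cf,W/c)$.

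A configuration has *unit margin* if $f_i\cdot(W_i-W_j)\ge1$ for all $i\ne j$. The maximum-margin problem is

$$S_n=\min\{S:\ (f,W)\text{ has unit margin}\}.\tag{2}$$

Throughout, $\omega$ is the area of the unit sphere in $\mathbb R^d$, and

$$m=d-1,\qquad k=\frac m2,\qquad\theta=1+\frac2k=\frac{d+3}{d-1}.$$

An *$\varepsilon$-arrangement* is a finite family $(w_i,\nu_i,a_i)$ with $w_i,\nu_i\in\mathbb R^d$, $\|\nu_i\|=1$, $a_i>0$ and

$$a_i\,\nu_i\cdot(w_i-w_j)\ge\varepsilon\qquad(i\ne j).$$

A unit-margin configuration gives one through

$$w_i=\frac{W_i}{\sqrt S},\qquad\nu_i=\frac{f_i}{\|f_i\|},\qquad a_i=\frac{\|f_i\|}{\sqrt S},\qquad\varepsilon=\frac1S,\tag{3}$$

and then $\operatorname{avg}(a_i^2+\|w_i\|^2)=2$.

### 3.2 The Local Problem

Near a point of a convex surface, a class is described by a position, a slope, a height and a feature norm. A *block* is a finite family $(x_i,p_i,y_i,a_i)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times(0,\infty)$. Put

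$$D_{ij}=y_j-y_i-p_i\cdot(x_j-x_i).$$

The block is *$\varepsilon$-separated* if $a_iD_{ij}\ge\varepsilon$ for $i\ne j$. It is *$\eta$-round* if $\|x_i-p_i\|\le\eta$ and $\big|y_i-\|x_i\|^2/2\big|\le\eta^2$ for all $i$. Define

$$\Pi=\lim_{\eta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup\ \varepsilon^k\sum_i(1-a_i^2)_+,\qquad\gamma=\frac{\Pi\,\theta^{1+k/2}}{\theta-1}.\tag{4}$$

The supremum is over $\varepsilon$-separated, $\eta$-round blocks with all $x_i\in[0,1]^m$. The outer limit exists by monotonicity, and Appendix A.1 shows that $0<\Pi<\infty$.

### 3.3 Counting Classes on a Convex Surface

Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Gamma$ be the set of points at distance $1$ from $K$. For $z\in\Gamma$, let $w(z)$ be the nearest point of $K$ and put $\nu(z)=z-w(z)$.

We use the following standard facts [18]. The set $\Gamma$ is a $C^{1,1}$ convex hypersurface with outer normal $\nu$, and both $w$ and $\nu$ are Lipschitz. At almost every point, $\nu$ has a symmetric derivative $P$ on the tangent space with $0\preceq P\preceq I$, and $w$ has derivative $X=I-P$. With $\sigma$ denoting area on $\Gamma$, define

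$$d\Omega_K=\sqrt{\det(XP)}\;d\sigma.$$

For a smooth body, this corresponds to area on $\partial K$ weighted by the square root of the Gauss curvature. For the unit ball it corresponds to ordinary area on the unit sphere.

**Proposition 1.** (Counting Bound) *Consider $\varepsilon$-arrangements with $\varepsilon\to0$ whose hulls $\operatorname{conv}\{w_i\}$ converge to $K$ in the Hausdorff distance. For every continuous $t:\mathbb R^d\to\mathbb R$,*

$$\limsup\ \varepsilon^k\sum_i\big(t(w_i)-a_i^2\big)_+\le\Pi\int_\Gamma t(w)_+^{1+k/2}\,d\Omega_K.$$

The proof is in Appendix A.1. Almost every small piece of an arrangement can be made round without reducing any margin, and the curvature factor records its volume afterwards.

Conversely, one good block can be copied over a whole sphere.

**Proposition 2.** (Tiling) *Let $U$ be the unit sphere or a cap in it, with area $|U|>0$, and let $\delta>0$. For all large $n$ there is a unit-margin configuration with*

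$$S\le(1+\delta)\Big(\frac n{\gamma|U|}\Big)^{1/k},\qquad\max_i\sum_je^{-f_i\cdot(W_i-W_j)}\le C,$$

*where $C$ does not depend on $n$. In the notation (3), $\max_i\|w_i-\nu_i\|\to0$, the $w_i$ become uniformly distributed in $U$, and the $a_i$ are bounded away from zero.*

The proof is in Appendix A.2.

### 3.4 Optimality of the Sphere

A larger surface holds more classes but pays more weight decay. The next inequality decides this trade-off among all convex sets.

**Proposition 3.** (Isoperimetric Inequality) *For every nonempty compact convex $K\subset\mathbb R^d$ with $d\ge2$,*

$$\int_\Gamma\Big(\frac4{3+\|w\|^2}\Big)^{d-1}d\Omega_K\le\omega,$$

*with equality only for the unit ball centered at the origin.*

The proof, in Appendix A.3, maps $\Gamma$ onto the sphere with a Jacobian at least as large as the integrand.

## 4 The Limit Shape

### 4.1 Maximum Margin

**Theorem 1.** *Fix $d\ge2$. Then*

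$$S_n=(c_d+o(1))\,n^{2/(d-1)},\qquad c_d=(\gamma\omega)^{-1/k}\in(0,\infty).$$

*Every sequence of unit-margin configurations with $n\to\infty$ and $S\le(1+o(1))S_n$ has the following properties.*

*(a) The weights have asymptotically equal norms and align with the features:*

$$\max_i\Big\|\frac{W_i}{\sqrt S}-\frac{f_i}{\|f_i\|}\Big\|\to0.$$

*(b) The empirical distribution of the directions $f_i/\|f_i\|$ converges weakly to the uniform distribution on the unit sphere.*

*(c) The relative feature norms $a_i=\|f_i\|/\sqrt S$ satisfy $\operatorname{avg}a_i^2\to1$ and $\operatorname{avg}(a_i^2-\theta)_+\to0$. In particular,*

$$\limsup\ \operatorname{avg}|a_i^2-1|\le\frac8{d+3}.$$

The proof is in Appendix A.4. Part (a) has no exceptional classes.

### 4.2 The Softmax Loss

**Theorem 2.** *Fix $d\ge2$, let $n\to\infty$, and let $\lambda=\lambda_n>0$. Then $\min J_\lambda\to0$ if and only if $\lambda n^{2/(d-1)}\to0$. In that case every sequence of global minimizers satisfies*

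$$S=(1+o(1))\,S_n\log\frac1{\lambda S_n},$$

*and has properties (a)–(c) after $o(n)$ classes are discarded.*

The proof is in Appendix A.5. The quantity $S$ plays the role of the scale parameter in [1]. Thus weight decay selects both a sphere and a scale, and the scale depends on the dimension through $n^{2/(d-1)}$.

### 4.3 The Cost of Normalization

Let $T_n$ be the minimum in (2) under the assumptions of [1], namely $f_i=W_i$ with all norms equal. Equivalently, $1/T_n$ is the largest possible value of $\min_{i\ne j}(1-u_i\cdot u_j)$ over $n$ unit vectors. This is the Tammes problem. Clearly $S_n\le T_n$.

**Theorem 3.** *For every fixed $d\ge2$,*

$$\limsup_{n\to\infty}\frac{T_n}{S_n}\le\sqrt{\frac{d+3}{d-1}}.$$

*For $d=2,3$ the ratio tends to $1$, with $c_2=1/(2\pi^2)$ and $c_3=\sqrt3/(4\pi)$. In these two dimensions, the configurations of Theorem 1 also satisfy $\operatorname{avg}\|f_i-W_i\|^2/S\to0$.*

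The proof is in Appendix A.6. For $d=512$, the limiting cost is below $0.4\%$.

### 4.4 Necessity of the Assumptions

A bias term changes the growth law. Take $f_i=W_i$ to be the $n$ shortest vectors of $\sqrt2\,\mathbb Z^d$, with biases $-\|W_i\|^2/2$. The margins are $\|W_i-W_j\|^2/2\ge1$, while $S=O(n^{2/d})=o(S_n)$. This configuration has classes near the origin, as in the experiments with a bias in [1].

Balance is also needed. If class $i$ holds a share $q_i$ of the samples, the cost in (2) becomes $\frac12\big(\sum_iq_i\|f_i\|^2+\operatorname{avg}\|W_i\|^2\big)$.

**Proposition 4.** *Fix $d\ge2$ and a sufficiently small $\delta>0$. Let $n$ be even, with $q_i=2(1-\delta)/n$ for half of the classes and $q_i=2\delta/n$ for the rest. For unit-margin minimizers of this cost, $\liminf\,\max_i\|W_i\|/\min_i\|W_i\|>1$.*

The proof is in Appendix A.7. On such data, normalizing the weights changes the limit shape.

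## 5 Conclusion and Future Work

For balanced classes and no bias, the hypersphere is the limit shape of the optimal softmax classifier in every fixed dimension $d\ge2$, as the classes become numerous and the objective vanishes. In this limit, the equal weight norms and the alignment assumed in [1] follow from the loss and the weight decay.

The results concern free features and global or asymptotically global optima. They do not show that gradient descent finds these optima. They also give no rate in $n$, so they do not conflict with the finite experiments in [3]. For $d\ge4$, we control the feature norms only up to the bound in Theorem 1(c). Whether they become exactly equal is left open, as is the limit shape for long-tailed data.

## References

[1] F. Wang, X. Xiang, J. Cheng, A. L. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*, 2017.

[2] W. Liu, L. Yu, A. Weller, B. Schölkopf. Generalizing and decoupling neural collapse via hyperspherical uniformity gap. *ICLR*, 2023.

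[3] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[4] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[5] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

[6] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

[7] W. Ji, Y. Lu, Y. Zhang, Z. Deng, W. Su. An unconstrained layer-peeled perspective on neural collapse. *ICLR*, 2022.

[8] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

[9] J. Lu, S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

[10] J. Alcala et al. Neural collapse in the orthoplex regime. arXiv:2603.20587.

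[11] P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.*, 1993.

[12] I. Bárány. The limit shape of convex lattice polygons. *Discrete Comput. Geom.*, 1995.

[13] E. Lutwak. The Brunn–Minkowski–Firey theory II. *Adv. Math.*, 1996.

[14] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[15] I. Fonseca, S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Math. Anal.*, 1992.

[16] D. Hardin, E. Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.*, 2005.

[17] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.

[19] H. Federer. *Geometric Measure Theory*. Springer, 1969.

## Appendix

### A.1 Proof of Proposition 1

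**The constant $\Pi$.** In any block, $D_{ij}+D_{ji}=(x_i-x_j)\cdot(p_i-p_j)$. If the block is $\varepsilon$-separated and $a_i,a_j<1$, then

$$\|(x_i+p_i)-(x_j+p_j)\|^2\ge4(D_{ij}+D_{ji})\ge8\varepsilon.$$

In (4) these points lie in a bounded subset of $\mathbb R^m$. There are therefore $O(\varepsilon^{-k})$ of them, and $\Pi<\infty$. A grid of spacing $2\sqrt\varepsilon$ with $p=x$, $y=\|x\|^2/2$ and $a=1/2$ shows that $\Pi>0$.

**Blocks in an ellipsoid.** Blocks have three symmetries.

- The map $(x,p,y)\mapsto(x+v,\ p+v,\ y+v\cdot x+\|v\|^2/2)$ preserves $D_{ij}$ and roundness.
- The map $(x,p,y)\mapsto(rx,rp,r^2y)$ replaces $(\varepsilon,\eta)$ by $(r^2\varepsilon,r\eta)$.
- The map $a\mapsto ca$ replaces $\varepsilon$ by $c\varepsilon$.

Let $E\subset\mathbb R^m$ be an ellipsoid and $t>0$. Cover a neighborhood of $E$ by finitely many cubes whose total volume is arbitrarily close to $|E|$. Applying (4) in each cube gives

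$$\lim_{\eta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup\ \varepsilon^k\sum_i(t-a_i^2)_+\le\Pi\,t^{1+k/2}|E|.\tag{5}$$

Here the supremum is over $\varepsilon$-separated, $\eta$-round blocks with every $x_i$ within $\eta$ of $E$.

**A limit measure.** Put $z_i=w_i+\nu_i$ and

$$\mu_\varepsilon=\varepsilon^k\sum_i\big(t(w_i)-a_i^2\big)_+\,\delta_{z_i}.$$

Each $w_i$ maximizes $\nu_i\cdot w$ over the hull. So every limit of pairs $(w_i,\nu_i)$ consists of a point of $K$ and an outer unit normal there. By compactness, all pairs lie within a uniform $o(1)$ of the set $\{(w(z),\nu(z)):z\in\Gamma\}$.

Indices with positive mass have bounded $a_i$. For two such indices,

$$\|z_i-z_j\|^2\ge4(\nu_i-\nu_j)\cdot(w_i-w_j)\ge c\varepsilon.$$

Since this inner product is nonnegative, $\|\nu_i-\nu_j\|\le\|z_i-z_j\|$. The numbers $\nu_i\cdot(z_i-z_j)$ and $\nu_j\cdot(z_j-z_i)$ are nonnegative, and their sum is at most $\|z_i-z_j\|^2$. If $z_i,z_j,z_l$ lie in a ball of radius $r\le1/8$, it follows that

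$$|\nu_l\cdot(z_i-z_j)|\le4r\|z_i-z_j\|\le\tfrac12\|z_i-z_j\|.$$

Projection onto $\nu_l^\perp$ thus keeps the points separated at scale $\sqrt\varepsilon$. Hence $\mu_\varepsilon(B(z,r))\le Cr^m$ for $\sqrt\varepsilon\le r\le1/8$.

Pass to a subsequence that realizes the limit superior and along which $\mu_\varepsilon$ converges weakly to a measure $\mu$. Then $\mu$ is supported on $\Gamma$ and has a bounded density with respect to $\sigma$. It suffices to bound this density by $\Pi\,t(w)_+^{1+k/2}\sqrt{\det(XP)}$ at each Lebesgue point $z_0$ where $P$ exists and is symmetric.

**Local coordinates.** Choose coordinates with $w(z_0)=0$ and $\nu(z_0)=-e_d$. Near this pair write $w=(x,y)$ and $\nu=(p,-1)/\sqrt{1+\|p\|^2}$. Then

$$\nu_i\cdot(w_i-w_j)=D_{ij}\big/\sqrt{1+\|p_i\|^2},$$

so the nearby classes form an $\varepsilon$-separated block.

For a nearby $z\in\Gamma$ with tangential displacement $\xi$, where $\|\xi\|=O(r)$, we have

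$$x=X\xi+o(r),\qquad p=P\xi+o(r),\qquad y=\tfrac12\,x\cdot p+o(r^2).\tag{6}$$

The first two relations express differentiability. For the third, note that $\nu(z)\cdot w(z')$ is maximal at $z'=z$. Hence $dy=p\cdot dx$ almost everywhere along Lipschitz curves in $\Gamma$. Along the curve over $s\xi$, $0\le s\le1$, integration by parts gives

$$y=\int_0^1sP\xi\cdot dx+o(r^2)=\tfrac12P\xi\cdot X\xi+o(r^2).$$

**Making the block round.** Fix $\delta>0$ and apply, in order,

$$(x,p,y)\mapsto\big(x+\delta p,\ p,\ y+\tfrac\delta2\|p\|^2\big),\qquad(x,p,y)\mapsto\big(x,\ p+\delta x,\ y+\tfrac\delta2\|x\|^2\big).$$

These maps add $\frac\delta2\|p_i-p_j\|^2$ and $\frac\delta2\|x_i-x_j\|^2$ to $D_{ij}$, so they preserve separation. They also preserve (6), with $X,P$ replaced by

$$X_\delta=X+\delta P,\qquad P_\delta=P+\delta X_\delta.$$

These matrices commute and are positive definite. Now apply $(x,p)\mapsto(Lx,L^{-1}p)$ with $L=(P_\delta X_\delta^{-1})^{1/2}$, which preserves $D_{ij}$. With $Q=(X_\delta P_\delta)^{1/2}$, the result is

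$$x=Q\xi+o(r),\qquad p=Q\xi+o(r),\qquad y=\tfrac12\|x\|^2+o(r^2).$$

Given $\eta>0$, take $r$ small and then $\varepsilon$ small. After dilation by $1/r$, the classes with $z_i\in B(z_0,r)$ form an $\varepsilon/r^2$-separated, $\eta$-round block. Its positions lie within $\eta$ of $QB^m$, where $B^m$ is the unit ball of $\mathbb R^m$. By (5) and the continuity of $t$, the open ball satisfies

$$\mu(B(z_0,r))\le\big(\Pi\,t(w(z_0))_+^{1+k/2}\det Q+o(1)\big)\,|B^m|\,r^m\qquad(r\to0).$$

Divide by $\sigma(B(z_0,r))\sim|B^m|r^m$ and let $\delta\to0$. Since $\det Q\to\sqrt{\det(XP)}$, the density bound follows. ∎

### A.2 Proof of Proposition 2

**The block.** Fix a small $\eta>0$. By (4), for some $\varepsilon_0\le\eta^3$ there is an $\varepsilon_0$-separated, $\eta$-round block in the unit cube with $\varepsilon_0^k\sum(1-a_i^2)_+\ge(1-\eta)\Pi$. Delete the members with $a_i\ge1$ and raise every $a_i<\eta$ to $\eta$. Let $N$ be the number of remaining members and $A$ their mean value of $a_i^2$. Then

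$$N(1-A)\,\varepsilon_0^k\ge(1-\eta)^2\,\Pi.\tag{7}$$

**One copy.** To place a copy of size $r$ at a point $u$ of the sphere, choose coordinates with $u=-e_d$ and set

$$W_i=u+(rx_i,\ r^2y_i),\qquad f_i=\frac{a_i}{\varepsilon_0r^2}\,(rp_i,\,-1).$$

Within the copy, the margins are $a_iD_{ij}/\varepsilon_0\ge1$. Let $\hat W_i$ and $\nu_i$ be the directions of $W_i$ and $f_i$. As $r\to0$, roundness gives

$$\big|\|W_i\|-1\big|\le(1+o(1))\eta^2r^2,\qquad\|\nu_i-\hat W_i\|\le(1+o(1))\eta r.$$

**Many copies.** Cover all but $o(1)$ of the area of $U$ by disjoint, nearly flat charts whose diameters tend to zero slowly. In each chart use a cubic grid of spacing $(1+6\eta)r$, omitting cubes near the boundary. This places

$$(1+o(1))\,|U|\,\big((1+6\eta)r\big)^{-m}$$

copies, with $\Delta_{ij}=\|\hat W_i-\hat W_j\|\ge5\eta r$ for classes in different copies. Choose $r$ so that the number of classes is at least $n$ and asymptotic to $n$, and delete the surplus.

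For classes in different copies and large $n$,

$$\nu_i\cdot(W_i-W_j)\ge\tfrac12\Delta_{ij}^2-(1+o(1))\big(\eta r\Delta_{ij}+2\eta^2r^2\big)\ge\tfrac15\Delta_{ij}^2.$$

Their margin is thus at least $\eta\Delta_{ij}^2/(5\varepsilon_0r^2)\ge1$. For each $i$, only $O(1+\rho^m)$ classes have $\Delta_{ij}\le\rho r$. The exponential sum in the statement is therefore bounded independently of $n$.

**The cost.** Rescale by $(f,W)\mapsto(cf,W/c)$ so that the two mean squared norms agree. Then $S=(1+o(1))\sqrt A/(\varepsilon_0r^2)$, and (7) gives

$$\liminf\frac n{S^k}\ge\frac{(1-\eta)^2}{(1+6\eta)^m}\cdot\frac{\Pi\,|U|}{A^{k/2}(1-A)}\ge\frac{(1-\eta)^2}{(1+6\eta)^m}\,\gamma|U|.$$

The last step holds because $A^{k/2}(1-A)$ is largest at $A=1/\theta$. Taking $\eta$ small proves the bound on $S$. The remaining assertions are immediate from the construction. ∎

### A.3 Proof of Proposition 3

Suppose first that $0\notin K$. Translate $K$ so that its point nearest the origin moves to the origin. This strictly decreases every norm in $K$, so the integral strictly increases unless it is zero. We may therefore assume $0\in K$, also when studying equality.

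Put $h=w\cdot\nu\in[0,\|w\|]$ and define

$$\tau=\sqrt{3+h^2}-h,\qquad Z=w+\tau\nu,\qquad R=\|Z\|=\sqrt{3+\|w\|^2}.$$

The map $Z/R$ from $\Gamma$ to the unit sphere is Lipschitz. Both $Z$ and $z$ have positive inner product with $\nu$. Hence this map is homotopic to the radial projection $z/\|z\|$ and has degree one. By the degree formula for Lipschitz maps [19], its signed Jacobian $\mathcal J$ satisfies $\int_\Gamma\mathcal J\,d\sigma=\omega$.

Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $P$ with eigenvalues $\rho_l\in[0,1]$, and orient the frame $(\nu,e_1,\dots,e_m)$ positively. Put $b_l=w\cdot e_l$ and $g_l=1-\rho_l+\tau\rho_l>0$. Since $\partial_lh=\rho_lb_l$,

$$Z=(h+\tau)\nu+\sum_lb_le_l,\qquad\partial_lZ=g_le_l+\tau'(h)\rho_lb_l\,\nu.$$

As $\tau'<0$, we obtain

$$\mathcal J=\frac{\det(Z,\partial_1Z,\dots,\partial_mZ)}{R^d}=\frac{\prod_lg_l}{R^d}\Big(h+\tau-\tau'\sum_l\frac{\rho_lb_l^2}{g_l}\Big)\ge\frac{\sqrt{3+h^2}}{R^d}\prod_lg_l>0.$$

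The inequality $g_l\ge2\sqrt{\tau\rho_l(1-\rho_l)}$ now gives

$$\mathcal J\ge\sqrt{\det(XP)}\ \Big(\frac{4\tau}{R^2}\Big)^{(d-2)/2}\ \frac{2\sqrt{\tau(3+h^2)}}{R^2}.\tag{8}$$

We bound the last two factors separately. Since $\sqrt{3+h^2}=(\tau^2+3)/(2\tau)$ and $\tau^2+3\ge4\sqrt\tau$,

$$\tau(3+h^2)\ge4,\quad\text{with equality only if }\tau=h=1.\tag{9}$$

Next put $v=(\|w\|^2-1)/4$, so that $R^2=4(1+v)$. Then $R\le2+v$ and $\|w\|\le1+2v$. Because $\tau$ decreases in $h$,

$$\tau\ge\frac3{R+\|w\|}\ge\frac1{1+v}.$$

Substituting both bounds in (8) yields

$$\mathcal J\ge\sqrt{\det(XP)}\,(1+v)^{-(d-1)}.$$

Integration proves the inequality.

In the case of equality, the last bound is an equality almost everywhere. Since $\mathcal J>0$, we then have $\det(XP)>0$ and equality in (9) almost everywhere. By continuity $h\equiv1$. The support function of $K$ is thus identically $1$, so $K$ is the unit ball. ∎

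### A.4 Proof of Theorem 1

Take a sequence as in the statement and use the notation (3). The points $(f_i+W_i)/2$ are $\sqrt2$-separated and have mean squared norm at most $S$. Hence $S\to\infty$ and $\varepsilon\to0$. Proposition 2 gives

$$\liminf n\varepsilon^k\ge\gamma\omega.\tag{10}$$

It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence.

**The hull.** Let $\mathcal I=\{i:\|w_i\|^2\le\theta+2\}$, which is nonempty. By Blaschke's selection theorem, we may assume that $\operatorname{conv}\{w_i:i\in\mathcal I\}$ converges to some $K$. Put $t(w)=\theta+1-\|w\|^2$. Since $\operatorname{avg}(a_i^2+\|w_i\|^2)=2$,

$$(\theta-1)\,n\varepsilon^k+\varepsilon^k\sum_i\big(a_i^2-t(w_i)\big)_+=\varepsilon^k\sum_{i\in\mathcal I}\big(t(w_i)-a_i^2\big)_+.\tag{11}$$

With $v=(\|w\|^2-1)/4$, the identity $(1+k/2)/\theta=k/2$ gives

$$\big(t(w)/\theta\big)_+^{1+k/2}\le e^{-2kv}\le(1+v)^{-(d-1)}.$$

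By Propositions 1 and 3, the limit superior of the right side of (11) is at most

$$\Pi\,\theta^{1+k/2}\omega=(\theta-1)\gamma\omega,$$

and it is strictly smaller unless $K$ is the unit ball. Comparison with (10) shows that $K$ is the unit ball and that

$$n\varepsilon^k\to\gamma\omega,\qquad\operatorname{avg}\big(a_i^2-t(w_i)\big)_+\to0.\tag{12}$$

Applied to minimizers, the first limit is the asserted formula for $S_n$.

**Part (a).** Uniformly over all classes,

$$\nu_i\cdot w_i\ge\max_{j\in\mathcal I}\nu_i\cdot w_j\ge1-o(1).$$

For $i\in\mathcal I$ we also have $\|w_i\|\le1+o(1)$. Thus $\|w_i-\nu_i\|\to0$ uniformly on $\mathcal I$.

Suppose that $i\notin\mathcal I$, and put $u=w_i/\|w_i\|$. Some $j\in\mathcal I$ has $u\cdot w_j\ge1-o(1)$, and hence $\|\nu_j-u\|=o(1)$. The margin constraint for $j$ gives

$$(1-o(1))\|w_i\|\le\nu_j\cdot w_i\le\nu_j\cdot w_j\le1+o(1),$$

which contradicts $i\notin\mathcal I$. So $\mathcal I$ eventually contains every class, and (a) follows.

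**Part (c).** By (a), $\operatorname{avg}a_i^2\to1$ and $t(w_i)\to\theta$ uniformly. Then (12) gives $\operatorname{avg}(a_i^2-\theta)_+\to0$. The final bound follows from

$$|a^2-1|=2(a^2-1)_+-(a^2-1),\qquad(a^2-1)_+\le(1-1/\theta)a^2+(a^2-\theta)_+,$$

together with $1-1/\theta=4/(d+3)$.

**Part (b).** Let $\varphi$ be continuous, with mean $\bar\varphi$ over the unit sphere. Apply Proposition 1 with $t=\theta+\beta\varphi$ for a small real $\beta$, and drop the positive part on the left. Using (12) and $\gamma=\Pi(1+k/2)\theta^{k/2}$, we get

$$\gamma\omega\Big(\theta-1+\limsup\,\beta\operatorname{avg}\varphi(w_i)\Big)\le\gamma\omega\big(\theta-1+\beta\bar\varphi\big)+O(\beta^2).$$

Letting $\beta\to0$ from both sides gives $\operatorname{avg}\varphi(w_i)\to\bar\varphi$. By (a), the same holds for the $\nu_i$. ∎

### A.5 Proof of Theorem 2

Suppose that $\min J_\lambda\to0$. At a minimizer, all but $o(n)$ classes then have margin at least $1$ against every other class. Restricting to them and using Theorem 1 gives $S\ge(1-o(1))S_n$. Since $\lambda S\le J_\lambda$, we get $\lambda S_n\to0$.

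Conversely, suppose that $M=\log(1/(\lambda S_n))\to\infty$. Take the configuration of Proposition 2 on the whole sphere and multiply all vectors by $\sqrt M$. Each class then has loss at most $Ce^{1-M}$. Since $\delta$ is arbitrary and $\lambda S_n=e^{-M}$,

$$\min J_\lambda\le(1+o(1))Me^{-M}\to0.$$

A minimizer therefore has $S\le(1+o(1))MS_n$. By Markov's inequality, all but a fraction $2/M$ of its classes have loss at most $M^2e^{-M}$. For large $n$, each of these $n'\sim n$ classes has margin at least

$$M'=M-2\log M-1\sim M$$

against every other class.

Keep these classes and divide their vectors by $\sqrt{M'}$. The result has unit margin, and its cost $S'$ satisfies

$$S_{n'}\le S'\le\frac{nS}{n'M'}\le(1+o(1))S_n=(1+o(1))S_{n'}.$$

Hence $S\sim M'S'\sim MS_n$, and Theorem 1 applies to the retained classes. ∎

### A.6 Proof of Theorem 3

Take configurations as in Theorem 1. By (a), there are numbers $\tau_i=1+o(1)$, uniformly in $i$, such that $u_i=(w_i+\tau_i\nu_i)/2$ is a unit vector. Then

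$$\|u_i-u_j\|^2\ge(\tau_i\nu_i-\tau_j\nu_j)\cdot(w_i-w_j)\ge\varepsilon\Big(\frac{\tau_i}{a_i}+\frac{\tau_j}{a_j}\Big).\tag{13}$$

**General dimension.** Fix $\delta>0$ and apply (13) to a minimizer with $n'=\lceil(1+\delta)n\rceil$ classes. By (c), at least $n$ of them eventually have $a_i^2\le\theta+\delta$. For these classes,

$$1-u_i\cdot u_j\ge\frac{1-o(1)}{S_{n'}\sqrt{\theta+\delta}}.$$

Thus $\limsup T_n/S_n\le(1+\delta)^{1/k}\sqrt{\theta+\delta}$. Now let $\delta\to0$.

**Dimensions two and three.** Put $T_n^*=n^2/(2\pi^2)$ for $d=2$ and $T_n^*=\sqrt3\,n/(4\pi)$ for $d=3$. The regular polygon, and triangular lattices placed in small charts, give $T_n\le(1+o(1))T_n^*$.

Replace each $a_i$ by $\max(a_i,\sqrt\varepsilon)$. This changes it by $o(1)$ and preserves (13). Put $r_i^2=\tau_i\varepsilon/(2a_i)$, so that $\max r_i\to0$. By (13), $\|u_i-u_j\|\ge r_i+r_j$. The caps with centers $u_i$ and angular radii $r_i$ therefore have disjoint interiors. We claim that

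$$S\ge(1-o(1))\,T_n^*\exp(-\operatorname{avg}\log a_i).\tag{14}$$

For $d=2$, this follows from $\sum2r_i\le2\pi$ and the arithmetic–geometric mean inequality.

For $d=3$, assign each point $u$ of the sphere to an index maximizing $u\cdot u_i/\cos r_i$. Cell $i$ is a convex polygon containing cap $i$. Its number of sides $e_i\ge3$ is a vertex degree of the polytope $\operatorname{conv}\{u_i/\cos r_i\}$. Euler's formula gives $\operatorname{avg}e_i<6$.

Among convex spherical $e$-gons containing a cap of radius $r$, the regular circumscribed one has the least area [17]. That area is

$$2\pi-2e\arcsin\big(\cos r\,\sin(\pi/e)\big)=(1+O(r^2))\,r^2\,e\tan(\pi/e),$$

uniformly in $e\ge3$. The function $\log(e\tan(\pi/e))$ is convex and decreasing in $e$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\frac{4\pi}n\ge(1-o(1))\,2\sqrt3\,\exp(\operatorname{avg}\log r_i^2),$$

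which is (14).

Finally, $\operatorname{avg}\log a_i\le\frac12\log\operatorname{avg}a_i^2=o(1)$, while $S\le(1+o(1))T_n\le(1+o(1))T_n^*$. With (14), this gives $S\sim T_n\sim T_n^*$ and $\operatorname{avg}\log a_i\to0$. Since $(a-1)^2\le a^2-1-2\log a$, we obtain $\operatorname{avg}(a_i-1)^2\to0$. Together with (a), this proves $\operatorname{avg}\|f_i-W_i\|^2/S\to0$. ∎

### A.7 Proof of Proposition 4

After the best rescaling $(f,W)\mapsto(cf,W/c)$, the cost is

$$\Big(\sum_iq_i\|f_i\|^2\Big)^{1/2}\big(\operatorname{avg}\|W_i\|^2\big)^{1/2}.$$

Suppose that the ratio of weight norms tends to $1$ along a subsequence. The frequent classes alone then force a cost of at least $(1-o(1))\sqrt{1-\delta}\,S_{n/2}$.

For a competitor, fix a small $\eta>0$ and choose two disjoint closed caps, one tiny and one covering almost the whole sphere. Use Proposition 2 to place the rare classes in the first and the frequent classes in the second. Scale each group so that its weights have norm $1+o(1)$.

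The root mean square feature norms are at most $(1+\eta)S_{n/2}$ for the frequent classes and $CS_{n/2}$ for the rare ones. Here $C$ is independent of $n$ and of the imbalance parameter $\delta$. Margins between the two groups tend to infinity, because the caps are separated and all feature norms diverge.

The mean weight has norm close to $1/2$. Subtracting it from every weight preserves all margins and reduces $\operatorname{avg}\|W_i\|^2$ to at most $3/4+\eta$. The cost is then at most

$$\sqrt{\big((1+\eta)^2+\delta C^2\big)\big(3/4+\eta\big)}\;S_{n/2}.$$

For small $\eta$ and then small $\delta$, this is below $0.9\,S_{n/2}$, which contradicts the lower bound. ∎
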